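# Width Saturation of Hypothesis Spaces for Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Yan built a hypothesis space for deep learning from the linear span of the deep neural networks (DNNs) with prescribed depth and widths. This span is contained in the set of all DNNs of that depth, and we determine when the inclusion can be an equality. Suppose that the activation function is piecewise analytic and that there are at least two inputs and two hidden layers. We prove that some fixed widths give equality on bounded sets if and only if the activation function is piecewise polynomial. In all other cases, raising the width from $w$ to $4w+6$ enlarges the span. This follows from a lower bound for every kernel that is smooth in its parameter variable. If finite expansions in such a kernel, of any length, represent all DNNs of depth $D$ and width $w$, then the number of kernel parameters is at least of order $w$ for $D=3$ and of order $Dw^2$ for $D\ge4$. Both orders are optimal in fixed input dimension.

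## 1. Introduction

A network with one hidden layer is a sum of single neurons. For this reason one kernel, with a fixed finite-dimensional parameter space, describes shallow networks of all widths [2]. Wang, Xu and Yan [1] extended the kernel description to deep neural networks (DNNs). They fix a depth and layer widths $\mathbb W$, form the linear span $\mathcal B_{\mathbb W}$ of the resulting networks, and complete it to a reproducing kernel Banach space (RKBS). Their representer theorems give learning solutions that are finite kernel expansions, that is, elements of $\mathcal B_{\mathbb W}$.

Proposition 1 of [1] shows that each element of $\mathcal B_{\mathbb W}$ is a wider DNN of the same depth. That DNN consists of unconnected blocks, and Section 4 of [1] argues from this that the span depends on the widths. Can the inclusion nevertheless be an equality for large $\mathbb W$? If it cannot, does some other kernel represent deep networks of all widths?

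We answer both questions on bounded input sets, for all piecewise analytic activation functions and all input dimensions $s\ge2$. With two or more hidden layers, *each answer is yes if and only if the activation function is piecewise polynomial* (Theorem 11). Piecewise polynomials thus play the exceptional role here that polynomials play in universal approximation [3].

The main part of this result is a lower bound (Theorem 7). It applies as soon as the activation function is analytic and non-polynomial on one interval, so it covers the sigmoid, softplus, softsign, ELU, GELU, SiLU and sine functions. It states that a smooth kernel whose finite expansions represent all DNNs of a given size needs, up to a constant factor, as many parameters as a neuron of the last hidden layer depends on. Counting parameters does not prove this, since the length of an expansion is unrestricted. Instead, we show that any such expansion forces a linear differential relation in the *parameter* variable, whose leading part is a product of directional derivatives. We then construct networks for which such a relation would make the activation function a polynomial on the interval.

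For piecewise polynomial activation functions, an inclusion–exclusion identity removes neurons from a layer without adding depth (Theorem 10). In particular, every ReLU network on $\mathbb R^s$ is a finite sum of ReLU networks of the same depth and width $s$.

The closest earlier work on smooth activation functions concerns identifiability. Fefferman [4] and Vlačić and Bölcskei [5] determined when two networks with tanh or tanh-type activation compute the same function. Zhang [6] studied linear independence of deep neurons for generic analytic activation functions, and for some common ones at small depth. Where they apply, these results are finer than ours, because they treat individual networks. However, they use the poles or the growth of the activation function, and they compare networks that share it. Our bound uses one analytic piece and holds against every smooth kernel. Differential constraints on networks in the *input* variable were studied in [14].

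For ReLU, Wang and Sun [7] proved that maxima of $s+1$ affine functions span all continuous piecewise linear functions, and fewer arguments do not suffice [8, 9]. Brunck, Hertrich, Ruess, Stade and Yehudayoff [10] recently proved that two hidden layers represent all these functions; see also [11]. Their summands already have width bounded in terms of $s$. Thus the existence of saturating widths for ReLU follows from [10], and the new content of Theorem 10 is that it holds for every piecewise polynomial activation function. Other related results reduce width by increasing depth [12] or establish saturation in depth for one input [13].

The paper has six sections and two appendices. Section 2 defines saturation and kernel dimension. Section 3 derives the differential relation, and Section 4 uses it to prove the lower bound. Section 5 treats piecewise polynomial activation functions and completes the characterization. Section 6 discusses the consequences and limits of the results. Appendices A and B prove the facts that we need about differential operators and exponential polynomials.

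## 2. Linear Spans of Deep Neural Networks

In this section we recall the spaces of [1] and define the two notions to be studied.

Let $\mathbb N_n:=\{1,\dots,n\}$, and let $\sigma:\mathbb R\to\mathbb R$ be continuous. Fix a depth $D\ge2$ and widths $\mathbb W=(m_1,\dots,m_{D-1})$, and put $m_0:=s$, $m_D:=t$. For $\mathbf W_j\in\mathbb R^{m_j\times m_{j-1}}$ and $\mathbf b_j\in\mathbb R^{m_j}$, define
$$
\mathcal N^1(x):=\mathbf W_1x+\mathbf b_1,\qquad \mathcal N^{j+1}(x):=\mathbf W_{j+1}\sigma(\mathcal N^j(x))+\mathbf b_{j+1},\quad j\in\mathbb N_{D-1}.
$$
The components of $\sigma(\mathcal N^j)$ are the *neurons* of the $j$-th hidden layer, and those of $\mathcal N^j$ are their *pre-activations*. We write $\mathcal N(x,\theta):=\mathcal N^D(x)$, where $\theta\in\Theta$ collects all weights and biases, and set
$$
\mathcal A_{\mathbb W}:=\{\mathcal N(\cdot,\theta):\theta\in\Theta\},\qquad \mathcal B_{\mathbb W}:=\operatorname{span}\mathcal A_{\mathbb W}.
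$$

The kernel of [1] is $\mathcal K(x,\theta):=\mathcal N(x,\theta)\rho(\theta)$, where $\rho$ is a positive continuous weight such that $\mathcal K(x,\cdot)$ vanishes at infinity. The RKBS $\mathcal B_{\mathcal N}$ consists of the functions $f_\mu:=\int\mathcal K(\cdot,\theta)\,d\mu(\theta)$, normed by the least total variation of a representing measure. Its finite kernel expansions are exactly the elements of $\mathcal B_{\mathbb W}$. The span for $t$ outputs is the product of $t$ copies of the span for one output, so we take $t=1$ throughout.

When all hidden widths equal $w$, we write $\mathcal A^D_w$ and $\mathcal B^D_w$. We also put $\mathcal A^D:=\bigcup_w\mathcal A_w^D$. By zero-padding, all these sets increase with the widths. Proposition 1 of [1] gives $\mathcal B_{\mathbb W}\subseteq\mathcal A^D$.

**Definition 1.** The widths $\mathbb W$ *saturate* on $X\subseteq\mathbb R^s$ if every $f\in\mathcal A^D$ agrees on $X$ with an element of $\mathcal B_{\mathbb W}$.

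Let $J:=(-1,1)$ and $\Omega:=J^s$. By affine changes of the input, saturation on $\Omega$ is equivalent to saturation on any other bounded set with nonempty interior.

We call a continuous $\sigma$ *piecewise analytic* if it is real analytic outside a finite set of *knots*. It is *piecewise polynomial* if it is also a polynomial on each of the remaining intervals. The next definition allows kernels that are smooth only piecewise.

**Definition 2.** A *smooth $d$-parameter kernel* is a function $F:U\times V\to\mathbb R$, where $U\subseteq\Omega$ and $V\subseteq\mathbb R^d$ are nonempty and open, such that $F(x,\cdot)\in C^\infty(V)$ for each $x\in U$.

A nonempty set $\mathcal F$ of functions on $\Omega$ *has $d$ parameters* if there are countably many such kernels $F_i:U_i\times V_i\to\mathbb R$ with the following property. For each $g\in\mathcal F$ and each nonempty open $U\subseteq\Omega$, there are $i$ and $\theta\in V_i$ such that $U_i\subseteq U$ and $g=F_i(\cdot,\theta)$ on $U_i$.

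The *kernel dimension* $\kappa(\mathcal G)$ of a set $\mathcal G$ of functions is the least $d$ such that $\mathcal G|_\Omega\subseteq\operatorname{span}\mathcal F$ for some $\mathcal F$ with $d$ parameters. It is infinite if there is no such $d$.

For example, the sections $F(\cdot,\theta)$ of any smooth $d$-parameter kernel with $U=\Omega$ form a set with $d$ parameters. Networks supply the following upper bound.

**Proposition 3.** *If $\sigma$ is piecewise analytic and $D\ge3$, then*
$$
\kappa(\mathcal A_w^D)=\kappa(\mathcal B^D_w)\le d_s(w,D):=(s+2)w+1+(D-3)w(w+1).
$$

*Proof.* Let $\mathcal F$ consist of the constant $1$ and all neurons of the last hidden layer. It spans $\mathcal B_w^D$, and each such neuron depends on $d:=d_s(w,D)$ weights and biases.

Fix these weights and biases $\theta$ and a nonempty open set $U\subseteq\Omega$. On a ball, a continuous function either is identically equal to a knot or avoids all knots on a smaller ball. Treating the pre-activations one at a time, we find a ball $U'\subseteq U$ with rational center and radius such that, on its closure, each pre-activation is identically a knot or avoids the knots.

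Replace the neurons of the first kind by their constant values. This does not change the function on $U'$. By compactness, the remaining pre-activations still avoid the knots when the parameter ranges over a small rational ball $V\ni\theta$. The modified neuron is therefore smooth on $U'\times V$. There are only countably many choices of $U'$, $V$, the replaced neurons and their knots. ∎

## 3. Differential Relations for Kernel Expansions

In this section we show that an $n$-parameter family spanned by a kernel with fewer parameters satisfies a differential relation of a special form.

The coefficients of an expansion need not depend smoothly on the function being expanded. The next lemma provides a substitute at the level of Taylor series. A smooth function is *flat* at a point if it vanishes there together with all its derivatives. Let $\pi:\mathbb R^n\times\mathbb R^e\to\mathbb R^n$ be the projection, and call a set $Z$ *large* if $\pi(Z)$ is not a Lebesgue null set. If a countable union is large, then so is one of its members.

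**Lemma 4.** *Let $G\subseteq\mathbb R^n\times\mathbb R^e$ be open and let $Z\subseteq G$ be large. There is a smooth submanifold $S\subseteq G$, with coordinates $(a,v)$ in which $\pi(a,v)=a$, that has the following property. For every countable set $\mathcal H\subseteq C^\infty(S)$, there is a point of $Z\cap S$ at which each $h\in\mathcal H$ is either nonzero or flat.*

*Proof.* Choose a submanifold $S\subseteq G$ of least dimension for which $Z\cap S$ is large. By Sard's theorem, the set of critical points of $\pi|_S$ is not large. The regular points are covered by countably many charts of the required form. We replace $S$ by one such chart whose intersection with $Z$ is large.

A point at which $h$ vanishes without being flat lies in one of the hypersurfaces
$$
\{\partial^\beta h=0,\ \nabla\partial^\beta h\ne0\}\subset S .
$$
By minimality, none of them has a large intersection with $Z$. There are countably many pairs $(h,\beta)$, so these hypersurfaces do not cover $Z\cap S$. ∎

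**Theorem 5.** *Let $A\subseteq\mathbb R^n$ be open, let $f\in C^\infty(\Omega\times A)$, and let $\mathcal F$ have $d<n$ parameters. Suppose that, for all $a$ in a non-null subset of $A$, the function $f(\cdot,a)$ agrees on some nonempty open set with an element of $\operatorname{span}\mathcal F$. Then there are $a_0\in A$, a nonempty open set $U\subseteq\Omega$ and a real polynomial $P$ in $n$ variables such that*
$$
P(\partial_a)f(x,a_0)=0,\qquad x\in U,\tag{1}
$$
*and the homogeneous part of $P$ of highest degree is a product of $k\ge1$ nonzero real linear forms.*

*Proof.* We first fix the form of the expansion. Each element of $\operatorname{span}\mathcal F$ can be written with at least one term and with nonzero coefficients. Apply Definition 2 to its terms in turn, shrinking the open set each time. There are countably many finite lists of kernels. Hence there are one nonempty open set $U$ and one list $F_1,\dots,F_N$ such that, for a non-null set of $a$, the equations
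$$
h_x:=f(x,a)-\sum_{l=1}^Nc_lF_l(x,\theta_l)=0,\qquad x\in U,
$$
have a solution with $c_l\ne0$ and $\theta_l\in V_l$. Thus their solution set $Z$ is a large subset of
$$
G:=A\times\prod_{l=1}^N\bigl((\mathbb R\setminus\{0\})\times V_l\bigr).
$$

We next pass to Taylor series. Take $S$ from Lemma 4, and regard $c_l$ and $\theta_l$ as functions of $(a,v)\in S$. Let $\mathcal H$ consist of the functions $h_x$, $x\in U\cap\mathbb Q^s$, and all minors of the $d\times n$ matrices $\partial\theta_l/\partial a$. Let $(a_0,v_0)$ be the point given by the lemma. Set $v=v_0$, and replace each function by its Taylor series in the ring $\mathcal O:=\mathbb R[[a-a_0]]$. Then
$$
f(x,\cdot)=\sum_{l=1}^Nc_lF_l(x,\theta_l)\quad\text{in }\mathcal O,\qquad x\in U\cap\mathbb Q^s.\tag{2}
$$
Moreover, each $c_l$ is invertible in $\mathcal O$, and each minor of $\partial\theta_l/\partial a$ is invertible or zero.

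We now annihilate each term of (2). Choose an invertible minor of $\partial\theta_l/\partial a$ of the largest size $r$, with $r=0$ if the matrix is zero. Since $r\le d<n$, some column is not used by this minor. By Cramer's rule, there is a vector $X_l\in\mathcal O^n$ that has entry $1$ at that column and is annihilated by the $r$ rows of the minor. The other rows annihilate it as well, because all minors of size $r+1$ vanish. By the chain rule, the operator
$$
Y_l:=X_l\cdot\nabla_a-c_l^{-1}(X_l\cdot\nabla_ac_l)
$$
annihilates $c_lF_l(x,\theta_l)$ for every $x\in U$.

By Lemma 15 in Appendix A, there are $\nu\ge1$ and an operator $R$ of order less than $N\nu$ such that
$$
\Lambda:=(Y_1\cdots Y_N)^\nu-R
$$
is a left multiple of every $Y_l$. Hence $\Lambda$ annihilates both sides of (2). Write $\Lambda=\sum_\beta p_\beta\partial_a^\beta$ with $p_\beta\in\mathcal O$, and put $P(\xi):=\sum_\beta p_\beta(a_0)\xi^\beta$. The constant term of $\Lambda f(x,\cdot)=0$ gives (1) for rational $x$, and continuity extends it to $U$. The highest homogeneous part of $P$ is $\prod_l(X_l(a_0)\cdot\xi)^\nu$, and each $X_l(a_0)$ is nonzero. ∎

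## 4. Lower Bounds for the Kernel Dimension

In this section we construct families of DNNs that violate (1).

An *exponential polynomial* is a finite sum $\sum_\lambda p_\lambda(u)e^{\lambda u}$ with distinct $\lambda\in\mathbb C$ and nonzero polynomials $p_\lambda$. The numbers $\lambda$ are its *frequencies*. Every solution of a nontrivial homogeneous linear differential equation with constant coefficients is an exponential polynomial.

Our families have the form
$$
f(x,a)=\phi\bigl(\zeta(x_2)+q(x_1,a)\bigr),\qquad x\in\Omega,\ a\in A.\tag{3}
$$
Here $q$ is analytic on $J\times A$, $\zeta$ is analytic and nonconstant on $J$, and $\phi$ is analytic on an open interval containing all the arguments in (3). The second input moves the argument of $\phi$ without changing any derivative of $q$. This turns (1) into an equation with constant coefficients.

**Lemma 6.** *Let $f$ have the form (3), and suppose that the functions $\partial_{a_i}q(\cdot,a)$, $i\in\mathbb N_n$, are linearly independent for every $a\in A$. If the conclusion of Theorem 5 holds, then $\phi$ is an exponential polynomial, and each of its frequencies $\lambda$ satisfies*
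$$
\sum_{j=0}^k\lambda^jC_j(y)=0,\qquad y\in J.\tag{4}
$$
*Here $C_j$ is a linear combination of products of $j$ derivatives $\partial_a^\beta q(\cdot,a_0)$ with $\beta\neq0$. The function $C_k$ is a product of $k\ge1$ directional derivatives $\xi\cdot\nabla_aq(\cdot,a_0)$ with $\xi\in\mathbb R^n\setminus\{0\}$.*

*Proof.* By the chain rule, (1) reads
$$
\sum_{j=0}^kC_j(y)\,\phi^{(j)}\bigl(\zeta(z)+q(y,a_0)\bigr)=0\tag{5}
$$
for $(y,z)$ in an open rectangle $J_1\times J_2$, with $C_j$ of the stated form. Each factor of $C_k$ is a nonzero analytic function, so $C_k(y)\ne0$ for some $y\in J_1$. For this $y$, the argument in (5) covers an interval as $z$ varies. Thus $\phi$ is an exponential polynomial on that interval, and by analyticity on its whole domain.

Now let $y\in J_1$ be arbitrary. By (5), the operator $\sum_jC_j(y)(d/du)^j$ annihilates $\phi$. It therefore annihilates each term $p_\lambda(u)e^{\lambda u}$. The coefficient of the highest power of $u$ gives (4) on $J_1$, and analyticity extends it to $J$. ∎

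We can now prove the lower bound.

**Theorem 7.** *Let $s\ge2$, and let the continuous function $\sigma$ be analytic and not a polynomial on some open interval. Then, for every $p\in\mathbb N$,*
$$
\kappa(\mathcal A^3_{p+1})\ge p,\qquad \kappa(\mathcal A^D_{2p+2})\ge\max\{1,D-4\}\,p^2\quad(D\ge4).
$$
*More precisely, each of these sets contains a family $f(\cdot,a)$, indexed by a nonempty open set $A\subseteq\mathbb R^n$ with $n$ at least the stated bound, that has the following property. If $\mathcal F$ has fewer than $n$ parameters, then for almost every $a\in A$ no element of $\operatorname{span}\mathcal F$ agrees with $f(\cdot,a)$ on a nonempty open subset of $\Omega$.*

*Proof.* Each derivative of $\sigma$ has countably many zeros in the given interval. So there is a point $b$ of the interval at which no derivative of positive order vanishes. Replacing $\sigma(u)$ by $(\sigma(b+\eta u)-\sigma(b))/(\eta\sigma'(b))$ does not change $\mathcal A_{\mathbb W}$. Taking $\eta>0$ small, we may assume that $\sigma$ is analytic on $(-2,2)$ and that
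$$
\sigma(0)=0,\qquad\sigma'(0)=1,\qquad\sigma^{(j)}(0)\ne0\quad(j\ge1).\tag{6}
$$
We call $\sigma$ *exponential* if it agrees on $(-2,2)$ with an exponential polynomial $E$. In that case $E$ has a nonzero frequency.

Choose $\alpha_1,\dots,\alpha_p\in(0,1)$ linearly independent over $\mathbb Q$, and put
$$
\mathbf u(y):=(\sigma(\alpha_1y),\dots,\sigma(\alpha_py)).
$$
Below, $\delta>0$ is small enough that (3) is well defined and analytic. By Theorem 5, it suffices to construct in each case a family that satisfies the independence hypothesis of Lemma 6 and contradicts its conclusion.

*Case 1: $D=3$.* Let $A$ be a small ball about $0$ in $\mathbb R^p$, and take
$$
\phi:=\sigma,\qquad\zeta:=\delta\sigma,\qquad q(y,a):=a\cdot\mathbf u(y).
$$
Then (3) is a network with widths $(p+1,1)$. If $c\cdot\mathbf u=0$, then (6) gives $\sum_ic_i\alpha_i^j=0$ for all $j\ge1$, so $c=0$. This proves the independence hypothesis.

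The conclusion of Lemma 6 would make $\sigma$ exponential and give (4) with some $\lambda\ne0$. Since $q$ is linear in $a$, equation (4) is $P(\lambda\mathbf u(y))=0$ with $P\neq 0$. This contradicts Lemma 16(i) in Appendix B.

*Case 2: $D=4$ and $\sigma$ is exponential.* Let $A\subset\mathbb R^{p\times p}$ be the set of sufficiently small invertible matrices $a$, with rows $a_1,\dots,a_p$. Take $\phi:=\sigma$, $\zeta:=(\delta\sigma)\circ(\delta\sigma)$, and
$$
q(y,a):=Q(\mathbf u(y),a),\qquad Q(v,a):=\sum_{j=1}^pE(a_j\cdot v).
$$
On $\Omega$, (3) is a network with widths $(p+1,p+1,1)$, and $n=p^2$.

Let $\mathcal E_p$ be the ring of finite sums $\sum_\mu g_\mu(v)e^{\mu\cdot v}$, where $\mu\in\mathbb C^p$ and the $g_\mu$ are polynomials. Order $\mathbb C$ as in Appendix B, so that the largest frequency $\lambda_*$ of $E$ satisfies $\lambda_*\succ0$. Fix $a\in A$, and choose $v^*\in\mathbb R^p$ with $a_j\cdot v^*=1$ for all $j$. Define the *height* of a nonzero element of $\mathcal E_p$ as the largest of the numbers $\mu\cdot v^*$ with $g_\mu\ne0$. Since $\mathcal E_p$ is an integral domain, heights add under multiplication.

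Every nonzero derivative $\partial^\beta_aQ(\cdot,a)$ has height at most $\lambda_*$. For $\xi\ne0$, the directional derivative
$$
\xi\cdot\nabla_aQ(v,a)=\sum_{j=1}^p(\xi_j\cdot v)E'(a_j\cdot v)
$$
is nonzero and has height exactly $\lambda_*$. Indeed, if $\xi_j\ne0$, then the exponent $\mu=\lambda_*a_j$ occurs in the $j$-th summand and in no other.

By Lemma 16(i), the substitution $v=\mathbf u(y)$ is injective on $\mathcal E_p$. This proves the independence hypothesis. It also shows that (4) would lift to an identity in $\mathcal E_p$. For $\lambda=\lambda_*$, the term with $j=k$ in that identity has height $k\lambda_*$, and every other nonzero term has height at most $(k-1)\lambda_*$. This is impossible.

*Case 3: the remaining cases.* If $\sigma$ is not exponential and $D\ge4$, put $\phi:=\sigma$ and $L:=D-3$. If $\sigma$ is exponential and $D\ge5$, put $\phi:=\sigma\circ\sigma$ and $L:=D-4$. In both situations $\phi$ is analytic near $0$ and is not an exponential polynomial; in the second this is Lemma 16(ii). So the conclusion of Lemma 6 is false. It remains to construct $q$ with $L+1$ hidden layers of width $2p+1$ and with $Lp^2$ independent parameter derivatives.

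Choose distinct $\gamma_1,\dots,\gamma_{Lp}\in(0,1)$. The $Lp^2$ functions
$$
y^i\sigma'(\gamma_jy^p),\qquad i\in\mathbb N_p,\ j\in\mathbb N_{Lp},\tag{7}
$$
are linearly independent. To see this, take a vanishing combination with coefficients $c_{ji}$. By (6), its coefficient of $y^{i+pm}$ gives $\sum_jc_{ji}\gamma_j^m=0$ for all $m\ge0$. Hence all $c_{ji}$ vanish.

We realize (7) approximately as parameter derivatives of a network. We use neurons that nearly compute the identity, as in [16]; for related rank estimates see [17]. Put $\sigma_\varepsilon(u):=\sigma(\varepsilon u)/\varepsilon$. For $i\in\mathbb N_p$, solve the Vandermonde system in which $\sum_{l=1}^p\beta_{il}l^m$ equals $1$ for $m=i$ and $0$ for the other $m\in\mathbb N_p$. By Taylor's formula,
$$
v_i^0(y):=\frac{i!}{\varepsilon^i\sigma^{(i)}(0)}\sum_{l=1}^p\beta_{il}\,\sigma(\varepsilon ly)\longrightarrow y^i
$$
uniformly on $[-1,1]$ as $\varepsilon\to0$. For $a=(a_j)_{j\in\mathbb N_{Lp}}$ with $a_j\in\mathbb R^p$, define $S^0:=0$ and
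$$
v^\ell:=\sigma_\varepsilon(v^{\ell-1}),\qquad S^\ell:=\sigma_\varepsilon(S^{\ell-1})+\sum_{(\ell-1)p<j\le\ell p}\sigma(a_j\cdot v^{\ell-1}),\qquad\ell\in\mathbb N_L.
$$
Then $S^L$ is a network with $L+1$ hidden layers of width at most $2p+1$.

Let $a^*_j:=(0,\dots,0,\gamma_j)$. For $a=a^*$, $|y|\le1$ and small $\varepsilon$, all arguments of $\sigma$ lie in a compact subset of $(-2,2)$. For $(\ell-1)p<j\le\ell p$, we have
$$
\partial_{a_{ji}}S^L=v_i^{\ell-1}\,\sigma'(a_j\cdot v^{\ell-1})\prod_{m=\ell}^{L-1}\sigma'(\varepsilon S^m).
$$
At $a^*$ these derivatives converge uniformly to the functions (7) as $\varepsilon\to0$. Fix $\varepsilon$ so small that their Gram determinant in $L^2(J)$ is nonzero. On a small ball $A$ about $a^*$, the determinant stays nonzero and $S^L$ stays analytic and bounded.

Finally, let $q:=\delta S^L$, and let $\zeta$ be the $(L+1)$-fold iterate of $\delta\sigma$. The function $\zeta$ takes one more neuron in each layer. Thus (3) belongs to $\mathcal A^D_{2p+2}$, with $n=Lp^2\ge\max\{1,D-4\}p^2$. ∎

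Suppose that $\sigma$ is piecewise analytic but not piecewise polynomial. For $s\ge2$ and $w\ge4$, Theorem 7 and Proposition 3 give
$$
\kappa(\mathcal B_w^3)\asymp w,\qquad\kappa(\mathcal B_w^D)\asymp Dw^2\quad(D\ge4),\tag{8}
$$
with constants that depend only on $s$. They also show that a bounded factor in width always enlarges the span.

**Corollary 8.** *Let $s\ge2$ and $D\ge3$, and let $\sigma$ be piecewise analytic but not piecewise polynomial. For every $w\in\mathbb N$, some network in $\mathcal A^D_{4w+6}$ agrees on $\Omega$ with no element of $\mathcal B^D_w$. In particular, $\mathcal B^D_w\subsetneq\mathcal B^D_{4w+6}$.*

*Proof.* By setting $x_3=\dots=x_s=0$, we may assume that $s=2$. It suffices to show that $\kappa(\mathcal A^D_{4w+6})>d_2(w,D)$. For $D=3$ we have $d_2(w,3)=4w+1$, and we take $p=4w+2$ in Theorem 7. For $D\ge4$ we take $p=2w+2$. Since $\max\{1,D-4\}\ge(D-3)/2$, the lower bound exceeds $d_2(w,D)$ by at least
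$$
(D-3)(w+1)(w+2)-4w-1\ge w^2-w+1>0.\qquad∎
$$

## 5. Saturation for Piecewise Polynomial Activation Functions

In this section we prove that fixed widths saturate for every piecewise polynomial activation function. We then state the characterization and give examples that delimit it.

We use the following identity, which is in the spirit of the reduction of maxima in [7]. Let $u$ and $v_i$, $i\in T$, be finitely many maps into $\mathbb R^e$, and suppose that at each point at least one $v_i$ vanishes. Then, for every $\Phi:\mathbb R^e\to\mathbb R$,
$$
\Phi\circ u=\sum_{\emptyset\ne S\subseteq T}(-1)^{|S|+1}\,\Phi\circ\Bigl(u+\sum_{i\in S}v_i\Bigr).\tag{9}
$$
Indeed, at a point where $v_i=0$, the terms for $S$ and $S\cup\{i\}$, $i\notin S$, cancel in the alternating sum over all $S\subseteq T$.

Let $\sigma$ be piecewise polynomial and nonconstant, and let $k\ge1$ be the largest degree of its pieces. Put
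$$
\omega(d):=\binom{d+k}{k}+kd.
$$

**Lemma 9.** *Let $X\subset\mathbb R^d$ be bounded, and let $u(x):=\sigma(\mathbf Wx+\mathbf b)\in\mathbb R^e$. There are finitely many signs $\epsilon_\nu$ and maps*
$$
u_\nu(x)=\mathbf C_\nu\,\sigma(\mathbf W_\nu x+\mathbf b_\nu)+\mathbf c_\nu,\qquad\mathbf W_\nu\in\mathbb R^{\omega(d)\times d},
$$
*such that $\Phi\circ u=\sum_\nu\epsilon_\nu\,\Phi\circ u_\nu$ on $X$ for every $\Phi:\mathbb R^e\to\mathbb R$. For ReLU, the same holds with $X=\mathbb R^d$ and with $d$ in place of $\omega(d)$.*

*Proof.* Since $\sigma$ is continuous, we can write
$$
\sigma(z)=p(z)+\sum_\tau\mathbf 1_{\{z>\tau\}}\,p_\tau(z-\tau).
$$
Here $\tau$ runs over the knots, all polynomials have degree at most $k$, and $p_\tau(0)=0$. Hence
$$
u=g+\sum_{i\in T}\mathbf 1_{\{\ell_i>0\}}\,g_i,\tag{10}
$$
where $g$ is a polynomial map of degree at most $k$, each $\ell_i$ is affine, and each $g_i$ is a constant vector times some $p_\tau(\ell_i)$. In particular, $g_i=0$ where $\ell_i=0$.

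We first reduce the number of terms in (10). Suppose that the gradients of the $\ell_i$ are linearly dependent. Then there are a nonempty $T'\subseteq T$ and nonzero numbers $\lambda_i$ such that $\sum_{i\in T'}\lambda_i\ell_i$ is a nonnegative constant. For $i\in T'$, put
$$
v_i:=\mathbf 1_{\{\ell_i\le0\}}\,g_i\quad\text{if }\lambda_i>0,\qquad v_i:=-\mathbf 1_{\{\ell_i>0\}}\,g_i\quad\text{if }\lambda_i<0.
$$
At each point some $i\in T'$ has $\lambda_i\ell_i\ge0$, and then $v_i=0$. So (9) applies with index set $T'$. Adding $v_i$ to $u$ either makes the $i$-th term of (10) polynomial or deletes it. Every map on the right of (9) therefore has the form (10) with a smaller index set. Repeating this step, we reach maps $u_\nu$ of the form (10) in which the gradients are linearly independent. Each has at most $d$ indicator terms.

We next realize the polynomial part of $u_\nu$ on $X$. Let $\Pi_k$ be the space of polynomials of degree at most $k$ on $\mathbb R^d$. Let $\psi$ be a polynomial of degree $k$ that agrees with $\sigma$ on an open interval $I$. The affine functions $\ell$ with $\ell(\overline X)\subset I$ form a nonempty open set. A linear functional on $\Pi_k$ that annihilates $\psi\circ\ell$ for these $\ell$ does so for all $\ell$, because its value is a polynomial in $\ell$. It then annihilates all powers $\ell^k$, which span $\Pi_k$. Hence $\binom{d+k}{k}$ neurons span $\Pi_k$ on $X$.

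We now realize an indicator term. For small $\varepsilon>0$, the neuron $\sigma(\tau+\varepsilon\ell_i)$ equals $\mathbf 1_{\{\ell_i>0\}}p_\tau(\varepsilon\ell_i)$ on $X$, up to an element of $\Pi_k$. The latter expression is a polynomial in $\varepsilon$ of degree at most $k$ that vanishes at $0$. Its value at $\varepsilon=1$ is thus a fixed linear combination of its values at $k$ small positive $\varepsilon$. So $k$ further neurons suffice for each indicator term, and $\omega(d)$ neurons suffice for $u_\nu$.

For ReLU, we instead complete the remaining $\ell_i$ to affine coordinates $y_1,\dots,y_d$. Then, on all of $\mathbb R^d$,
$$
u_\nu=c+\sum_{i=1}^d\bigl(c_i^+\sigma(y_i)+c_i^-\sigma(-y_i)\bigr)
$$
with constant vectors $c$ and $c_i^\pm$. For each $i$ in turn, apply (9) with the two maps $-c_i^+\sigma(y_i)$ and $-c_i^-\sigma(-y_i)$. Each resulting map keeps at most one neuron from each of the $d$ pairs. ∎

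**Theorem 10.** *Let $s\ge1$ and $D\ge2$, and let $\sigma$ be piecewise polynomial and nonconstant. The widths given by*
$$
m_0=s,\qquad m_j=\omega(m_{j-1})\quad(j\in\mathbb N_{D-2}),\qquad m_{D-1}=1
$$
*saturate on every bounded subset of $\mathbb R^s$. For ReLU, the widths $(s,\dots,s,1)$ saturate on $\mathbb R^s$.*

*Proof.* We use induction on $D$, for all $s$ at once. A network of depth $2$ is a sum of networks of width $1$.

For $D\ge3$, write the network as $\Phi\circ u$, where $u$ is its first hidden layer and $\Phi$ has depth $D-1$. By Lemma 9, on a bounded set $X$ it is a signed sum of the functions
$$
\Phi_\nu\bigl(\sigma(\mathbf W_\nu x+\mathbf b_\nu)\bigr),\qquad\Phi_\nu(y):=\Phi(\mathbf C_\nu y+\mathbf c_\nu).
$$
Each $\Phi_\nu$ is a network of depth $D-1$ with $m_1=\omega(s)$ inputs, and it is evaluated on a bounded set. By the induction hypothesis, it agrees there with a linear combination of networks with widths $(m_2,\dots,m_{D-1})$. This proves the first claim. The ReLU part of Lemma 9 gives the second claim in the same way. ∎

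Combining the two directions gives the characterization.

**Theorem 11.** *Let $s\ge2$ and $D\ge3$, and let $\sigma$ be piecewise analytic. The following statements are equivalent.*

1. *Some widths $\mathbb W=(m_1,\dots,m_{D-1})$ saturate on $\Omega$.*
2. *The set $\mathcal A^D$ of all networks of depth $D$ has finite kernel dimension.*
3. *The function $\sigma$ is piecewise polynomial.*

*Proof.* Item 1 implies Item 2 by Proposition 3. Item 2 implies Item 3 by Theorem 7, since $p$ is arbitrary. Item 3 implies Item 1 by Theorem 10, the case of constant $\sigma$ being trivial. ∎

For ReLU, known results extend the conclusion to the completed space $\mathcal B_{\mathcal N}$. We use two of them. First, $\max\{0,y_1,\dots,y_r\}$ is a ReLU network with two hidden layers [10, Theorem 1]. Second, it is not a linear combination of maxima of at most $r$ affine functions on $\mathbb R^r$ [8], [9, Theorem 5.4].

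**Corollary 12.** *Let $\sigma$ be ReLU, $D\ge3$, $\rho(\theta)=e^{-\|\theta\|_2^2}$ and $r:=\min\{m_1,s\}$. Then $\mathcal B_{\mathbb W}=\mathcal B_{(r,1)}$, and $\mathcal B_{\mathcal N}$ equals the RKBS for the widths $(r,1)$, with an equivalent norm. Moreover, $\mathbb W$ saturates on $\mathbb R^s$ if and only if $m_1\ge s$.*

*Proof.* Let $\mathcal K'$ and $\|\cdot\|'$ be the kernel and norm for the widths $(r,1)$. Constants $C$ depend only on $s$ and $\mathbb W$. By zero-padding and $\sigma\circ\sigma=\sigma$, each $\mathcal K'(\cdot,\theta')$ equals $e^{D-3}\mathcal K(\cdot,\theta)$ for some $\theta$.

For the converse, let $\|\theta\|_2\le1$. Induction on the layers, using $\sigma(g-h)=\max\{g,h\}-h$, writes $\mathcal N(\cdot,\theta)$ as a difference of two maxima $\max_{i\in T}\ell_i$ with $|T|\le C$. The affine functions $\ell_i$ have coefficients bounded by $C$, and their gradients lie in the row space of $\mathbf W_1$, which has dimension at most $r$.

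If $|T|>r+1$, then Radon's theorem, applied to the gradients, gives disjoint nonempty sets $T_1,T_2\subset T$ with $\min_{T_1}\ell_i\le\max_{T_2}\ell_i$ everywhere. The cancellation used for (9) then yields
$$
\sum_{S\subseteq T_1}(-1)^{|S|}\max_{i\in T\setminus S}\ell_i=0.
$$
Iterating this standard reduction [7, 9], we write $\mathcal N(\cdot,\theta)$ as a signed sum of at most $C$ maxima of at most $r+1$ of the same affine functions. Each has the form $\ell_0+\max\{0,\ell_1-\ell_0,\dots,\ell_r-\ell_0\}$.

By [10] and Theorem 10, $\max\{0,y_1,\dots,y_r\}$ is a fixed finite sum of networks with widths $(r,1)$. Also, $\ell_0=\sigma(\sigma(\ell_0))-\sigma(\sigma(-\ell_0))$. Thus $\mathcal N(\cdot,\theta)$ is a sum of at most $C$ such networks with parameters bounded by $C$.

For general $\theta$, put $R:=\max\{1,\|\theta\|_2\}$. Dividing $\mathbf W_j$ by $R$ and $\mathbf b_j$ by $R^j$ divides the network by $R^D$. Hence $\mathcal B_{\mathbb W}=\mathcal B_{(r,1)}$, and $\|\mathcal K(\cdot,\theta)\|'\le CR^D\rho(\theta)$ is bounded uniformly in $\theta$.

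It follows that every finite linear combination $\Gamma$ of point evaluations satisfies
$$
|\Gamma f_\mu|\le C\|\mu\|_{\mathrm{TV}}\sup_{\theta'}|\Gamma\mathcal K'(\cdot,\theta')|.
$$
By the Hahn–Banach and Riesz theorems, $f_\mu$ is an integral of $\mathcal K'$ against a measure of total variation at most $C\|\mu\|_{\mathrm{TV}}$. The same argument gives the opposite embedding.

If $m_1\ge s$, then $\mathcal B_{\mathbb W}=\mathcal B_{(s,1)}$ contains every network. If $m_1<s$, then its elements are combinations of maxima of at most $s$ affine functions, so it omits $\max\{0,x_1,\dots,x_s\}$. ∎

For higher degrees, the widths in Theorem 10 grow with the depth. The next proposition shows that at least exponential growth can be necessary.

**Proposition 13.** *Let $s\ge2$, $D\ge3$ and $\sigma(z)=\max\{0,z\}^k$ with an integer $k\ge2$. If the widths $(w,\dots,w)$ saturate on $\Omega$, then $d_2(w,D)>k^{D-2}$.*

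*Proof.* We may assume that $s=2$, with inputs $(y,z)$. Put $n:=k^{D-2}$ and $d:=d_2(w,D)$. We have $u^k=\sigma(u)+(-1)^k\sigma(-u)$, and the $n$-th powers of affine functions span the polynomials of degree at most $n$. Hence $\sigma(z-g(y))\in\mathcal A^D$ for every polynomial $g$ of degree at most $n$. Assume that $|g|<1$ on $[-1,1]$. This network fails to be smooth at every point of the graph of $g$ over $J$.

Consider a neuron of the last hidden layer at width $w$, with parameter $\theta\in\mathbb R^d$. Choosing one piece of $\sigma$ at each neuron turns the pre-activations into finitely many polynomials $p_\nu(y,z,\theta)$. The neuron is smooth outside the zero sets of those $p_\nu(\cdot,\cdot,\theta)$ that are not identically zero.

By saturation, the graph of $g$ is covered by finitely many such zero sets. Hence $z-g(y)$ divides a nonzero polynomial $p_\nu(\cdot,\cdot,\theta)$. The pairs $(g,\theta)$ for which this happens form a semialgebraic set with finite fibers over $\theta$, so its dimension is at most $d$. Its projection to $g$ contains an open subset of $\mathbb R^{n+1}$. Therefore $d\ge n+1$. ∎

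Finally, continuity of $\sigma$ is not enough for Theorem 11. Our example uses the idea of Maiorov and Pinkus [18] of storing the functions of a Kolmogorov superposition in the activation function. Kolmogorov's theorem [19] states that every continuous function on a compact box is a finite sum $\sum_\nu g_\nu\bigl(\sum_i\psi_{\nu i}(v_i)\bigr)$ with continuous univariate functions $g_\nu$ and $\psi_{\nu i}$.

**Proposition 14.** *For each $s$, there is a bounded continuous $\sigma$, analytic and non-polynomial on some interval, for which the widths $(s,1,\dots,1)$ saturate on $\Omega$ at every depth $D\ge3$.*

*Proof.* We define $\sigma$ on increasing compact intervals, always with $|\sigma|\le1$. Start with $\sigma(u)=u$ on $[-1,1]$ and $\sigma(u)=1/u$ on $[1,2]$.

At step $j$, extend $\sigma$ continuously so that its domain contains all $u$ with $|u|\le j(j+s+1)$. This determines, for $x\in\overline\Omega$, all networks whose depth, widths and absolute parameter values are at most $j$. Apply Kolmogorov's theorem to each of these finitely many architectures, as a function of $x$ and $\theta$ jointly. For each resulting univariate function $g$, extend $\sigma$ further so that $g(u)=c\,\sigma(u+b)$, with suitable $b$ and $c$, on the compact interval where $g$ is used.

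After all steps, every network agrees on $\Omega$ with a finite sum
$$
\sum_\nu c_\nu\,\sigma\Bigl(b_\nu+\sum_{i=1}^sc_{\nu i}\,\sigma(x_i+b_{\nu i})\Bigr),
$$
where the terms depending on $\theta$ are absorbed in $b_\nu$. Since $\sigma\circ\sigma=\sigma$, layers of width one can be appended to reach depth $D$. ∎

## 6. Concluding Remarks

The representer theorems of [1] produce solutions in $\mathcal B_{\mathbb W}$. For piecewise analytic activation functions, $s\ge2$ and $D\ge3$, our results describe how much this restricts the solutions.

1. **Piecewise polynomial activation functions.** On a bounded set, finite expansions in one kernel give all networks of the given depth. The dependence on the widths discussed in [1] therefore ends, for the span, at a finite threshold. For ReLU, both the span and the Gaussian-weighted RKBS depend on the architecture only through $\min\{m_1,s\}$, up to equivalence of norms.
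2. **All other activation functions.** Some network of width $4w+6$ is not a finite expansion in the kernel of width $w$, whatever the weight function and the number of terms. Changing the kernel does not remove the restriction. By (8), the network kernel with widths $(w,\dots,w,1)$ has the least number of parameters, up to a factor depending on $s$, among all smooth kernels that span $\mathcal A^D_w$.

The lower bounds concern exact finite expansions. They give no approximation rates, and they do not separate the completed spaces $\mathcal B_{\mathcal N}$. We have not settled the characterization for $s=1$, saturation on all of $\mathbb R^s$ for general piecewise polynomials, or whether $4w+6$ can always be replaced by $w+1$.

## Appendix A. Common Left Multiples of First-Order Operators

This appendix proves the algebraic fact used in Theorem 5. The proof is the standard comparison of good filtrations from the theory of $D$-modules [15].

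Let $\mathcal O$ be the ring of real formal power series in $n$ variables. Let $\mathcal R$ be the ring of differential operators with coefficients in $\mathcal O$, and let $\mathcal R_j$ consist of those of order at most $j$, with $\mathcal R_j=0$ for $j<0$. The graded ring $\bigoplus_j\mathcal R_j/\mathcal R_{j-1}$ is the polynomial ring $\mathcal O[\xi_1,\dots,\xi_n]$, which is commutative and Noetherian.

**Lemma 15.** *For $Y_1,\dots,Y_N\in\mathcal R_1$, there are $\nu\ge1$ and $R\in\mathcal R_{N\nu-1}$ such that*
$$
(Y_1\cdots Y_N)^\nu-R\in\bigcap_{l=1}^N\mathcal RY_l.
$$

*Proof.* Consider the left module $M:=\bigoplus_l\mathcal R/\mathcal RY_l$. Let $M_j$ be the image of $(\mathcal R_j)^N$ in $M$, and let $e\in M_0$ be the class of $(1,\dots,1)$. An operator annihilates $e$ exactly when it lies in $\bigcap_l\mathcal RY_l$.

The module $\bigoplus_jM_j/M_{j-1}$ is finitely generated over $\mathcal O[\xi]$. Hence so is its submodule
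$$
\bigoplus_j(\mathcal Re\cap M_j)/(\mathcal Re\cap M_{j-1}).
$$
Choose finitely many homogeneous generators, represented by $B_ie\in M_{j_i}$ with $j_i\ge0$. Choose $c\ge0$ such that all $B_i$ lie in $\mathcal R_c$. Each element of $\mathcal Re\cap M_j$ differs from some $\sum_iG_iB_ie$, with $G_i\in\mathcal R_{j-j_i}$, by an element of $\mathcal Re\cap M_{j-1}$. Induction on $j$ gives
$$
\mathcal Re\cap M_j\subseteq\mathcal R_{j+c}\,e.\tag{11}
$$

Put $Y:=Y_1\cdots Y_N$. For $B\in\mathcal R_j$ and each $l$, commutativity of the graded ring gives
$$
YB-B\Bigl(\prod_{i\ne l}Y_i\Bigr)Y_l\in\mathcal R_{j+N-1}.
$$
Thus $YM_j\subseteq M_{j+N-1}$, and so $Y^\nu e\in M_{\nu(N-1)}$. Take $\nu:=c+1$. By (11), we have $Y^\nu e=Re$ for an operator $R$ of order at most $\nu(N-1)+c=N\nu-1$. ∎

## Appendix B. Exponential Polynomials

This appendix proves the independence statements used in Theorem 7.

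Let $E$ be an exponential polynomial that is not a polynomial. Order $\mathbb C$ lexicographically by real and imaginary parts. After reversing the order if necessary, the largest frequency $\lambda_*$ of $E$ satisfies $\lambda_*\succ0$. The order is preserved by addition and by multiplication with positive reals. In particular, largest frequencies add under products.

**Lemma 16.** *Let $\alpha_1,\dots,\alpha_p>0$ be linearly independent over $\mathbb Q$, and let $\mathbf u(y):=(E(\alpha_1y),\dots,E(\alpha_py))$.*

*(i) If $g(v)=\sum_\mu g_\mu(v)e^{\mu\cdot v}$ is a nonzero element of $\mathcal E_p$, then $g\circ\mathbf u$ does not vanish identically on any open interval.*

*(ii) The function $E\circ E$ does not agree with an exponential polynomial on any open interval.*

*Proof.* All functions involved are entire, so an identity on an interval holds on $\mathbb C$.

The monomial $\mathbf u^\beta$ has largest frequency $(\beta\cdot\alpha)\lambda_*$. These frequencies are distinct for distinct $\beta$, and they are nonzero for $\beta\ne0$. Hence a nonzero polynomial in $\mathbf u$ is a nonzero exponential polynomial. Also, $\mu\cdot\mathbf u$ is not a polynomial in $y$ when $\mu\ne0$.

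We next recall a special case of a classical theorem of Borel. Let $h_1,\dots,h_m$ be exponential polynomials such that no difference $h_i-h_j$, $i\ne j$, is a polynomial. Then $e^{h_1},\dots,e^{h_m}$ are linearly independent over the field of quotients of exponential polynomials.

To prove this, take a shortest relation $\sum_ig_ie^{h_i}=0$ with nonzero coefficients. It has at least two terms. Divide by one term $g_je^{h_j}$ and differentiate. The result is a shorter relation, so all its coefficients vanish. Hence $(g_i/g_j)e^{h_i-h_j}$ is constant for some $i\ne j$. The entire function $e^{h_i-h_j}$ is then a quotient of entire functions of finite order, so it has finite order. By Hadamard's factorization theorem, $h_i-h_j$ is a polynomial, which is a contradiction.

Applying this statement to the exponents $\mu\cdot\mathbf u$ proves (i). For (ii), write $E\circ E=\sum_\lambda p_\lambda(E)e^{\lambda E}$. If this were an exponential polynomial, we would obtain a relation among $1$ and the functions $e^{\lambda E}$, $\lambda\neq0$. The coefficient $p_{\lambda_*}(E)$ in that relation is nonzero, which contradicts the same statement. ∎
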